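# Near-Linearly Many Adaptive Moments Exhaust the Value of Stochastic Modeling in Convex Two-Stage Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of stochastic modeling (*VSM*) of a decision is its largest regret over the distributions that agree with the moments known so far. We ask how many more moments must be acquired to make it negligible. Suppose that the cost is convex and $L$-Lipschitz in $n$ first-stage variables, which range over a convex set of diameter $D$. Cutting-plane methods reach a regret of $\epsilon LD$ with $O(n^2\log(1/\epsilon))$ generalized moments. We give a randomized procedure that uses, in expectation, only $n\log(1/\epsilon)$ adaptively chosen exact moments, up to a factor polylogarithmic in that number. The count does not depend on the dimension of the uncertainty, and the procedure always ends with a proof that the *VSM* is at most $\epsilon LD$.

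For $\epsilon$ of order $1/n$, we show that $\Omega(n)$ moments are necessary. For $\epsilon$ of order $1/n^3$, on a convex quadratic instance, any procedure that only measures linear functionals of the expected cost needs $\Omega(n^2)$. As an application, two parties can find a minimum cut of a directed graph with polynomially bounded integer capacities by exchanging a near-linear number of bits. We count information throughout, not running time.

## 1 Introduction

A stochastic program needs a distribution, and learning about that distribution is expensive. Delage, Arroyo and Ye [6] made this expense the subject of analysis. They describe what a decision maker knows by a list of generalized moments $\mathbb E_F[\psi(\xi)]$. They show that, under cost uncertainty, the solution of the mean value problem remains distributionally robust for a wide range of such lists. They then define the *VSM* as the worst regret that the list still allows, prove that it is NP-hard to evaluate, and bound it. These bounds say how much further information might be worth. They do not say which information to acquire, or how much of it is enough.

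In this paper, we answer that question for convex problems, up to logarithmic factors. In hindsight, $n$ moments suffice, because the coordinates of an expected subgradient at the optimum certify optimality. The difficulty is that the optimum is unknown. A cutting-plane method locates it with $O(n\log(1/\epsilon))$ subgradients [15, 16, 21], and pays $n$ moments for each. We show that a step of such a method can be made from a single scenario, without increasing the order of the number of steps. The scenario can in turn be produced from polylogarithmically many moments. Discovering the right $n$ moments therefore costs little more than measuring them.

The closest earlier work is that of Feldman, Guzmán and Vempala [7], who study convex optimization from approximate expectations. Their high-accuracy methods estimate a full gradient at each cutting-plane step. Sampling methods [19] need a number of scenarios of order $\epsilon^{-2}$. For linear programs whose data are distributed, interior-point methods reduce the number of rounds of exchange to about $\sqrt n$ [9]. To our knowledge, no subquadratic count with polylogarithmic dependence on $1/\epsilon$ was known for general convex costs. Other recent work concerns information that is fixed in advance: [4] gives impossibility results for polynomial moments, and [8] studies the same notion of regret over Wasserstein balls.

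Our method borrows several ideas:

- It maintains exponential weights on a convex body, as in [10].
- It reduces variance with a periodically refreshed reference [14], over phases that double as in [1]. The reference is an average of tangent planes, like the certificates of [20].
- It samples scenarios by importance. This has a long history in stochastic programming [5], and [12] computes importance scores by averaging over a convex body.

The new ingredient is a one-sided penalty. It makes every sampled step shrink the search region, at a cost to the optimal decision that is only a fraction of the current error.

Section 2 sets up the model and states the main theorem, which Section 3 proves. Section 4 gives the lower bounds, and Section 5 treats minimum cuts.

## 2 Stochastic Programming with Elicited Moments

We consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f_F(x):=\mathbb E_F[\varphi(x,\xi)],\qquad \varphi(x,\xi)=c_1^{\mathsf T}x+h(x,\xi),$$

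where $h$ is the recourse cost and $F$ is an unknown distribution on a known set $\mathcal S$.

**Assumption 2.1.** *The set $\mathcal X\subset\mathbb R^n$ is compact and convex, has nonempty interior, and has diameter at most $D$. The function $\varphi$ is measurable in $\xi$. For each $\xi\in\mathcal S$, it is convex and $L$-Lipschitz in $x\in\mathcal X$.*

The model of [6] has

$$h(x,\xi)=\min\{\xi^{\mathsf T}C_2y\mid A_2x+B_2y\le b_2\}.$$

By Hoffman's bound, it has the required convexity and Lipschitz properties when all variables are continuous, $\mathcal S$ is bounded, and the recourse sets are nonempty and bounded. Integer variables are not covered. Subtracting $\varphi(x_0,\xi)$ for a fixed $x_0$ changes no regret, so we may assume that $\varphi$ is bounded.

**Definition 2.2.** *To* elicit a moment *is to choose a bounded measurable $\psi:\mathcal S\to\mathbb R$ and receive the number $\mathbb E_F[\psi(\xi)]$. A* procedure *knows $\mathcal X$, $\mathcal S$ and $\varphi$. It elicits moments one at a time, and its choices may depend on earlier answers and on its own randomness.*

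Given a list $\Psi$ of elicited functions, let $\mathcal D(\Psi)$ be the set of all distributions on $\mathcal S$ that give the same answers. Following [6], define

$$\mathrm{VSM}(x;\Psi):=\sup_{F'\in\mathcal D(\Psi)}\Big\{f_{F'}(x)-\min_{y\in\mathcal X}f_{F'}(y)\Big\}.$$

**Theorem 2.3.** *Let Assumption 2.1 hold, let $0<\epsilon\le 1/2$, and put $M=n\log_2(2/\epsilon)$. There is a procedure that, for every $F$, stops almost surely with a decision $\hat x$ and a list $\Psi$ of $n$ elicited functions such that*

$$\mathrm{VSM}(\hat x;\Psi)\le\epsilon LD .$$

*The expected total number of moments that it elicits is as follows.*

1. *For any $\mathcal S$, it is $O(M\log^3 M)$.*
2. *If $\mathcal S$ has $N\ge2$ elements, it can instead be made $O(M\log N)$. Every elicited function is then, up to a known factor, integer valued and bounded by a polynomial in $n$ and $1/\epsilon$.*

*The implied constants are absolute.*

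**Remark 2.1.** *Randomness affects only the number of moments. The final guarantee holds on every run and for every distribution in $\mathcal D(\Psi)$. Part 1 uses the exactness of the answers in an essential way, while part 2 does not rely on hidden digits. For instance, if $F$ is the empirical distribution of $Q$ observations, each answer in part 2 has $O(\log(nQ/\epsilon))$ bits.*

## 3 A Center-of-Gravity Method with One Scenario per Step

We rescale so that $L=D=1$ and $0\in\mathcal X$, and write $f=f_F$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. Let $g(x,\xi)$ be a measurable subgradient of $\varphi(\cdot,\xi)$ at an interior point $x$. Then $\|g\|\le1$, and $\bar g(x):=\mathbb E_F[g(x,\xi)]$ is a subgradient of $f$.

For now we also allow a *draw*. Given a weight $\omega\ge0$, a draw samples $\xi$ from the distribution proportional to $\omega(\xi)F(d\xi)$. Section 3.3 replaces draws by moments.

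### 3.1 The Method

Fix an integer $T\ge1$ and put $\gamma=2^{-T}$. Let $\lfloor\cdot\rceil$ round each coordinate to the nearest multiple of $\gamma/n$, which moves a vector by at most $\gamma$. Let $a>0$ be the absolute constant of Lemma 3.2 below.

The method maintains a positive log-concave probability density $\pi$ on $\mathcal X$, which is initially uniform. We write $\|v\|_\pi$ for the standard deviation of $\langle v,y\rangle$ when $y\sim\pi$. This is a norm, and $\|v\|_\pi\le\|v\|$.

There are $T$ phases. Phase $k$ has a *budget* $\Lambda_k=n2^k$ and a *reference*, which consists of interior points $z_i$ with convex weights $\beta_i$. The first reference is the centroid of $\mathcal X$. At the start of a phase, define

$$\lambda(\xi)=\Big\lfloor\sum_i\beta_i\,g(z_i,\xi)\Big\rceil,\qquad \kappa(\xi)=\Big\lfloor\sum_i\beta_i\langle g(z_i,\xi),z_i\rangle\Big\rceil .$$

Elicit $\bar\lambda=\mathbb E_F[\lambda]$ and $\mathbb E_F[\kappa]$, at a cost of $n+1$ moments, and set $\tilde\Delta(y)=\mathbb E_F[\kappa]-\langle\bar\lambda,y\rangle$. Then repeat the following *step* until the budget is spent.

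1. Let $x$ be the centroid of $\pi$. Put $v(\xi)=\lfloor g(x,\xi)\rceil-\lambda(\xi)$. Let $\omega(\xi)$ be $\|v(\xi)\|_\pi$ rounded up to a multiple of $\gamma/n$.

2. Elicit $\mathbb E_F[\omega]$ and put $G=\|\bar\lambda\|_\pi+\mathbb E_F[\omega]$. Spend the amount $\alpha=\min\{a/G,\ \text{unspent budget}\}$. If $G=0$, end the step here.

3. Choose a vector $w$ and a sign $\sigma$ at random.
   - With probability $\|\bar\lambda\|_\pi/G$, take $w=\bar\lambda/\|\bar\lambda\|_\pi$ and $\sigma=\sigma_0$. Here $\sigma_0=1$ if $\tilde\Delta(x)+3\gamma\le0$, and $\sigma_0=-1$ otherwise.
   - Otherwise, draw $\xi$ with weight $\omega$, and take $w=v(\xi)/\omega(\xi)$ and $\sigma=1$.

4. Replace $\pi$ by the density proportional to $\pi e^{-\ell}$, where
$$\ell(y)=\alpha G\Big(\langle w,y-x\rangle+\tfrac18\langle\sigma w,y-x\rangle_+\Big).$$

The loss $\ell$ is convex, so $\pi$ remains log-concave. The points $x$ visited in phase $k$, with weights $\alpha/\Lambda_k$, form the next reference. The output $\hat x$ is the weighted average of the points visited in phase $T$.

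Up to rounding, $Gw$ is an unbiased estimate of $\bar g(x)$. The positive part in step 4 is the one-sided penalty. We will see that it is nearly free for decisions close to $x^*$, yet it charges a fixed amount to a typical point of $\pi$.

### 3.2 Bounding the Regret and the Number of Steps

Let $Y=(1-\gamma)x^*+\gamma\mathcal X$, and let $y^*$ be its centroid. On $Y$ we have $f\le f^*+\gamma$. For the current reference, define the affine function

$$\Delta(y)=\sum_i\beta_i\langle\bar g(z_i),z_i-y\rangle .$$

It satisfies $|\tilde\Delta-\Delta|\le2\gamma$ on $\mathcal X$. The first lemma bounds the penalty on $Y$.

**Lemma 3.1.** *At every step and for every $y\in Y$,*

$$\Delta(y)+\gamma\ge0,\qquad \mathbb E_F\big[\langle v(\xi),y-x\rangle_+\big]\le\Delta(y)+3\gamma,\qquad \langle\sigma_0\bar\lambda,y-x\rangle_+\le\Delta(y)+5\gamma .$$

Proof: Consider the gap between the cost and its averaged tangent planes,

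$$B(y,\xi)=\varphi(y,\xi)-\sum_i\beta_i\big(\varphi(z_i,\xi)+\langle g(z_i,\xi),y-z_i\rangle\big).$$

It is nonnegative and convex in $y$. For $y\in Y$,

$$0\le\mathbb E_F[B(y,\xi)]=f(y)-\sum_i\beta_if(z_i)+\Delta(y)\le\gamma+\Delta(y),$$

which gives the first inequality. The vector $v(\xi)$ is within $2\gamma$ of a subgradient of $B(\cdot,\xi)$ at $x$. Hence

$$\langle v(\xi),y-x\rangle\le B(y,\xi)-B(x,\xi)+2\gamma\le B(y,\xi)+2\gamma .$$

The right-hand side is nonnegative, and the second inequality follows.

For the third, note that $\langle\bar\lambda,y-x\rangle=\tilde\Delta(x)-\tilde\Delta(y)$. If $\sigma_0=1$, this is at most $-3\gamma-\Delta(y)+2\gamma\le0$. If $\sigma_0=-1$, its negative is at most $\tilde\Delta(y)+3\gamma\le\Delta(y)+5\gamma$, and this last quantity is nonnegative. □

The second lemma shows that the penalty outweighs the noise of a step.

**Lemma 3.2.** *There is an absolute constant $a>0$ with the following property. If $U$ is a log-concave real random variable with mean $0$ and variance $1$, if $\sigma=\pm1$, and if $0\le t\le a$, then*

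$$\ln\mathbb E\exp\Big(-t\big(U+\tfrac18(\sigma U)_+\big)\Big)\le-t/128 .$$

Proof: Such a variable has density at most $1$ and satisfies $\mathbb P(|U|>s)\le e^{1-s}$ [17, Lemmas 5.5 and 5.7]. The density bound gives $\mathbb E|U|\ge1/4$. Therefore $Z=U+\frac18(\sigma U)_+$ has $\mathbb EZ=\mathbb E|U|/16\ge1/64$.

Since $|Z|\le2|U|$, the tail bound gives $\mathbb E[Z^2e^{|Z|/4}]\le C$ for an absolute constant $C$. Take $a=\min\{1/4,\,1/(64C)\}$. From $e^{-z}\le1-z+\frac12z^2e^{|z|}$ we obtain

$$\mathbb Ee^{-tZ}\le1-t/64+Ct^2/2\le1-t/128 .\qquad\square$$

**Proposition 3.3.** *The method makes $O(nT)$ steps in expectation, and $\mathbb E[f(\hat x)-f^*]\le16\,T\,2^{-T}$.*

Proof: Let $K\ge0$ be the relative entropy of the uniform distribution on $Y$ with respect to $\pi$. Initially $K=n\ln(1/\gamma)\le nT$. For the current step and the current reference, put

$$r=\langle\bar g(x),x-y^*\rangle+\gamma,\qquad e=\Delta(y^*)+\gamma .$$

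Then $e\ge0$ by Lemma 3.1. By convexity,

$$r\ge f(x)-f(y^*)+\gamma\ge f(x)-f^*\ge0. \tag{1}$$

*One step.* Suppose that $G>0$. The update changes $K$ into

$$K'=K+\operatorname{avg}_Y\ell+\ln\int e^{-\ell}\pi .$$

We bound the last two terms in expectation, conditionally on the past. Note that $x$, $G$ and $\alpha$ are fixed before $w$ is chosen.

First, $G\,\mathbb E[w]=\bar\lambda+\mathbb E_F[v]$ is within $\gamma$ of $\bar g(x)$. Also, for $y\in Y$, Lemma 3.1 gives

$$G\,\mathbb E\langle\sigma w,y-x\rangle_+=\langle\sigma_0\bar\lambda,y-x\rangle_++\mathbb E_F\langle v,y-x\rangle_+\le2\Delta(y)+8\gamma .$$

Since $\Delta$ is affine, averaging over $Y$ yields

$$\mathbb E[\operatorname{avg}_Y\ell]\le\alpha(-r+2\gamma)+\tfrac\alpha8(2e+6\gamma).$$

Second, under $\pi$ the variable $\langle w,y-x\rangle/\|w\|_\pi$ is log-concave with mean $0$ and variance $1$. Apply Lemma 3.2 with $t=\alpha G\|w\|_\pi\le a$, and use

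$$G\,\mathbb E\|w\|_\pi=\|\bar\lambda\|_\pi+\mathbb E_F\|v\|_\pi\ge G-\gamma .$$

This gives $\mathbb E\ln\int e^{-\ell}\pi\le-\alpha(G-\gamma)/128$. Adding the two bounds,

$$\mathbb E[K']+\alpha r+\frac{\alpha G}{128}\ \le\ K+\frac{\alpha e}4+3\alpha\gamma. \tag{2}$$

If $G=0$, then $K'=K$ and $\|\bar g(x)\|\le\gamma$. Thus $r\le2\gamma$, and (2) holds in this case too.

*All steps.* Let $e_k$ be the value of $e$ in phase $k$. Then $e_1\le2$. For $k\ge2$, the construction of the reference gives

$$\Lambda_ke_k=2\Lambda_{k-1}e_k=2\sum_{\text{phase }k-1}\alpha r .$$

A phase starts only after the preceding one has finished. Hence, with sums taken over the first $S$ steps,

$$\sum\alpha e\le4n+2\sum\alpha r,\qquad \sum\alpha\gamma\le\gamma\sum_{k=1}^T\Lambda_k\le2n .$$

Sum (2) over these steps, take expectations, and discard the final value of $K$. The sum $\sum\alpha r$ is bounded, so we may rearrange to get

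$$\frac12\,\mathbb E\sum\alpha r+\frac1{128}\,\mathbb E\sum\alpha G\le nT+7n\le8nT .$$

By monotone convergence, the same bound holds for the sums over all steps.

Every step that does not end a phase has $\alpha G=a$. The expected number of steps is therefore at most $T+1024\,nT/a$. Finally, by (1) and convexity,

$$f(\hat x)-f^*\le\frac1{\Lambda_T}\sum_{\text{phase }T}\alpha r ,$$

and the expectation of the right-hand side is at most $16nT/(n2^T)$. □

### 3.3 Replacing Draws by Moments

If $\mathcal S$ has $N$ elements, a draw can be made by bisection. Split the current set of candidates in two, elicit $\mathbb E_F[\omega\mathbf 1_H]$ for one half $H$, and keep a half with probability proportional to its weight. This produces an exact draw from $\lceil\log_2N\rceil$ moments.

For a general $\mathcal S$, observe that a step uses only $v(\xi)$, of which $\omega(\xi)$ is a function. The vector $v(\xi)$ has norm at most $3$ and lies on our grid. It therefore takes one of $N_0\le(6n/\gamma+1)^n$ known values $v_j$, and we need to sample an index from

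$$\nu_j=\mathbb E_F\big[\omega\,\mathbf 1\{v=v_j\}\big]\big/\mathbb E_F[\omega].$$

Any linear measurement of $\nu$ costs one moment. The next lemma combines the exponential scaling used for sampling in data streams [13] with adaptive sparse recovery [11]. Its proof is in Appendix A.

**Lemma 3.4.** *Let $\nu$ be an unknown probability vector of length $N_0\ge4$, and let $0<\delta\le1/2$. With $O(\log^2(1/\delta)\log\log N_0)$ adaptive exact linear measurements of $\nu$, one can produce an index whose law is within total variation distance $\delta$ of $\nu$.*

### 3.4 Certifying the *VSM*

Proposition 3.3 bounds the regret under the true distribution. To cover every distribution that agrees with the answers, we smooth the cost and finish with a test.

Proof of Theorem 2.3: Put $\tau=\epsilon/2$ and

$$\varphi_\tau(x,\xi)=\min_{y\in\mathcal X}\Big\{\varphi(y,\xi)+\frac{\|x-y\|^2}{2\tau}\Big\}.$$

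This Moreau envelope is convex in $x$. Its gradient $g$ is measurable in $\xi$, is $1/\tau$-Lipschitz in $x$, and has norm at most $1$ on $\mathcal X$. Moreover, $\varphi-\tau/2\le\varphi_\tau\le\varphi$ on $\mathcal X$.

Let $T$ be the least positive integer with $16T2^{-T}\le\epsilon^3/256$. Then $T=O(\log(2/\epsilon))$ and $\gamma\le\epsilon/4$. Run the method on $\varphi_\tau$. Then elicit the $n$ coordinates of

$$b=\mathbb E_F\big[\lfloor g(\hat x,\xi)\rceil\big],$$

and let $\Psi$ consist of these $n$ functions. *Accept* if $\max_{y\in\mathcal X}\langle b,\hat x-y\rangle\le\epsilon/2$. Otherwise start again.

*Acceptance is a proof.* For every $y\in\mathcal X$ and $\xi\in\mathcal S$,

$$\varphi(\hat x,\xi)-\varphi(y,\xi)\le\varphi_\tau(\hat x,\xi)-\varphi_\tau(y,\xi)+\frac\epsilon4\le\big\langle\lfloor g(\hat x,\xi)\rceil,\hat x-y\big\rangle+\gamma+\frac\epsilon4 .$$

Taking expectations under any $F'\in\mathcal D(\Psi)$ shows that $\mathrm{VSM}(\hat x;\Psi)\le\epsilon$.

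*Acceptance is likely.* Let $f_\tau=\mathbb E_F[\varphi_\tau]$. By Proposition 3.3 and Markov's inequality, with probability at least $3/4$ the point $\hat x$ is within $\epsilon^3/64$ of optimal for $f_\tau$. In that case, for $y\in\mathcal X$ and $\theta=\epsilon^2/8$, smoothness gives

$$-\frac{\epsilon^3}{64}\le f_\tau\big(\hat x+\theta(y-\hat x)\big)-f_\tau(\hat x)\le\theta\langle\nabla f_\tau(\hat x),y-\hat x\rangle+\frac{\theta^2}{2\tau}.$$

Hence $\langle\nabla f_\tau(\hat x),\hat x-y\rangle\le\epsilon/4$. Since $\|b-\nabla f_\tau(\hat x)\|\le\gamma\le\epsilon/4$, the test accepts.

*Counting.* Abort a run that needs more than $S$ steps, where $S=O(nT)$ is eight times the bound on their expected number, rounded up. With exact draws, this happens with probability at most $1/8$.

For part 1, simulate each draw by Lemma 3.4 with $\delta=1/(8S)$, and take $w=0$ if the vector returned is zero. The simulated run can be coupled with an exact run so that they differ with probability at most $1/8$. Each run therefore accepts with probability at least $1/2$, and the expected number of runs is at most two.

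A run elicits $(n+1)T+n$ moments outside its steps. Since $\log\log N_0=O(\log(nT))$, each step costs $O(\log^3(nT))$ moments. This proves part 1.

For part 2, use bisection, so that each step costs $O(\log N)$ moments. Every elicited function is then a multiple of $\gamma/n$ and is at most $4$ in absolute value. Since $1/\gamma$ is polynomial in $1/\epsilon$, the proof is complete. □

## 4 Lower Bounds on the Number of Moments

### 4.1 The Case of Arbitrary Moments

The dependence on $n$ in Theorem 2.3 is optimal up to logarithmic factors. This remains true in the setting of [6], where the mean and covariance are known at the outset.

**Proposition 4.1.** *For every $n$, there is a two-stage linear program with cost uncertainty, with $L=3$ and $D=\sqrt n$, and a family of distributions with a common mean and covariance, such that the following holds. Any procedure whose expected regret is at most $LD/(700n)$ on every member of the family elicits, on some member, at least $n/50$ moments in expectation.*

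Proof: Let $\mathcal X=[0,1]^n$, let every entry of $c_1$ be $5/(16n)$, and let

$$h(x,\xi)=\min\{\xi^{\mathsf T}y\mid0\le y\le x\}.$$

For a unit vector $z\in\mathbb R^n$, define $F_z$ as follows. Choose a coordinate $i$ uniformly and set all other coordinates of $\xi$ to zero. Give $\xi_i$ a uniformly random sign. Let $|\xi_i|$ equal $1$ with probability $(1+z_i)/4$, equal $2$ with probability $(3-z_i)/16$, and equal $0$ otherwise.

Every $F_z$ has mean $0$ and covariance $I/n$, and every moment of $F_z$ is affine in $z$. Moreover $f_{F_z}(x)=-\langle z,x\rangle/(16n)$. With $s=2x-\mathbf 1\in[-1,1]^n$, the regret of $x$ is

$$\frac{\|z\|_1-\langle z,s\rangle}{32n}\le\frac1{16\sqrt n}.$$

Let $z$ be uniform on the sphere, so that $\mathbb E\|z\|_1\ge\sqrt{2n/\pi}$. Consider first a procedure with $k\le n/4$ queries, which we may take to be orthonormal linear forms in $z$. By rotational invariance, applied one query at a time, the posterior mean of $z$ is its projection on their span, and this projection has expected squared norm $k/n$. Thus $\mathbb E\langle z,s\rangle\le\sqrt k\le\sqrt n/2$, and the expected regret is at least $0.0093/\sqrt n$.

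Now take a procedure as in the statement, with $\bar k$ queries on average over $z$. Stop it if it asks for more than $n/4$, which happens with probability at most $4\bar k/n$. Then

$$0.0093\le\frac3{700}+\frac{\bar k}{4n},$$

so $\bar k\ge n/50$. □

### 4.2 The Case of Measurements of the Expected Cost

Cutting-plane and gradient methods see the distribution only through $f_F$. Their measurements are *linear functionals of $f_F$*, such as values, partial derivatives, or averages of these. Our method also measures the dispersion of subgradients across scenarios. The next theorem shows that some such departure is necessary.

**Theorem 4.2.** *For every $n\ge2$, there is an instance satisfying Assumption 2.1, with costs that are convex quadratic in $x$, for which the following holds. Suppose that a randomized adaptive procedure makes at most $k$ exact measurements, each a linear functional of $f_F$. Suppose also that, for every $F$, it attains regret at most $2\cdot10^{-9}n^{-3}LD$ with probability at least $2/3$. Then $k>n^2/24-1$.*

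On this instance, Theorem 2.3 needs only $O(n\log^4n)$ moments. The proof, in Appendix B, uses the smallest eigenvalue of a Wishart matrix, as Braverman, Hazan, Simchowitz and Woodworth [3] did for gradient queries. Their argument relies on the form of matrix–vector products. We handle arbitrary linear measurements by observing that the posterior is uniform on a convex set, and so always has mass near its boundary.

## 5 Application to Minimum Cuts

Part 2 of Theorem 2.3 also applies when the data are known but held in different places. Blikstad et al. [2] used cutting planes to solve bipartite matching with near-linear communication. The earlier protocols known to us for minimum cuts in general capacitated directed graphs use polynomially more.

**Corollary 5.1.** *Two parties with shared randomness each hold integer arc capacities in $[0,W]$, where $W\ge1$, on the same $n\ge3$ vertices. They can find a minimum $s$–$t$ cut for the summed capacities, without error, by exchanging $O(n\log n\,\log^2(nW))$ bits in expectation.*

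Proof: The parties first compute the total capacity $Q$, which we may assume is positive. Take the arcs as scenarios, with probabilities proportional to capacity. Let

$$\varphi(x,(i,j))=(x_i-x_j)_+,$$

where $x_s=1$, $x_t=0$, and the other coordinates lie in $[0,1]$. Then $Qf_F(x)$ is the average capacity of the cuts $\{i\mid x_i>\theta\}$ for $\theta$ uniform in $(0,1)$. Its minimum is therefore the minimum cut value.

Both parties run the procedure of part 2 with $\epsilon=1/(4Q\sqrt n)$, so that $Q\epsilon LD<1$. To answer a query, each sends its share of an integer sum with $O(\log(nW))$ bits. There are $O(n\log n\log(nW))$ queries in expectation.

Capacities are integers, so one of the at most $n$ threshold cuts of $\hat x$ is a minimum cut. The parties evaluate all of them and keep the best. □

## 6 Conclusion

For convex Lipschitz two-stage programs, the number of exact, adaptively chosen moments needed to reduce the *VSM* to an inverse-polynomial level is essentially the number of first-stage variables. The dimension of the uncertainty plays no role in the count. The saving over cutting planes comes from measuring how scenarios differ from one another, and no method confined to linear measurements of the expected cost can match it on the whole class.

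Several questions remain. We have not optimized constants or analyzed running time, and the elicited functions are tailored to the recourse problem, so they may be harder to assess than means and covariances. We do not know whether a deterministic procedure can achieve a near-linear count, or what the right count is with integer variables.

## A Proof of Lemma 3.4

We use the following result of Indyk, Price and Woodruff [11, Section 3]. There are an absolute constant $C\ge1$ and a randomized algorithm that makes $O(\log\log N_0)$ adaptive linear measurements of $u\in\mathbb R^{N_0}$. If some index $j$ satisfies $|u_j|\ge C\|u_{-j}\|_2$, where $u_{-j}$ omits coordinate $j$, the algorithm returns $j$ with probability at least $1/2$.

Let $k=\lceil\ln(3/\delta)\rceil$. Generate independent standard exponential variables $E_j$ and put $u_j=\nu_j/E_j$. A linear measurement of $u$ is a linear measurement of $\nu$. The index $J$ of the largest $u_j$ has law $\nu$, and $1/u_J$ is standard exponential. Hence $u_J\ge1/k$, except with probability $e^{-k}$.

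The variables $Z_j=\min\{1,k^2u_j^2\}$ are independent and lie in $[0,1]$. Since $\mathbb P(u_j>t)\le\nu_j/t$,

$$\mathbb EZ_j\le\int_0^1\frac{k\nu_j}{\sqrt s}\,ds=2k\nu_j .$$

Consequently $\mathbb E\exp(\sum_jZ_j)\le e^{2(e-1)k}$, and $\sum_jZ_j\le5k$ except with probability $e^{-k}$. Fix $u$ for which both of these bounds hold.

Assign the indices independently and uniformly to $\lceil20C^2k\rceil$ buckets. With probability at least $3/4$, the other indices in the bucket of $J$ have $\sum Z_j<1/C^2$. None of their $Z_j$ is then truncated, so their entries of $u$ have Euclidean norm at most $1/(Ck)\le u_J/C$. Running the algorithm of [11] on every bucket thus returns $J$ among the candidates with probability at least $3/8$.

Repeat this with $3k$ independent assignments, measure $u_j$ for every candidate, and output the largest. The index $J$ is missed with probability at most $(5/8)^{3k}\le e^{-k}$. The total failure probability is at most $3e^{-k}\le\delta$, and the number of measurements is $O(k^2\log\log N_0)$. □

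## B Proof of Theorem 4.2

Put

$$\eta=10^{-9},\qquad Q=64n^3,\qquad s=16\eta/n^3,\qquad R=\sqrt{Q/s}.$$

Let $\mathcal X$ be the ball of radius $R$ centered at the origin. Scenarios are pairs $\xi=(q,b)$ with $\|q\|=1$ and $\|b\|=\sqrt n$, and

$$\varphi(x,\xi)=\tfrac12\langle q,x\rangle^2-\langle b,x\rangle .$$

We may take $L=D=2R$. The required accuracy is then exactly $Q/2$.

Let $\mathcal K=\{A\succeq0\mid\operatorname{tr}A=1\}$. Its dimension $p=n(n+1)/2-1$ lies between $n^2/2$ and $n^2$. Choose $A$ uniformly from $\mathcal K$ and, independently, choose $b$ uniformly from its sphere. Let $F$ give this $b$ with probability one and satisfy $\mathbb E_F[qq^{\mathsf T}]=A$. Then

$$f_F(x)=\tfrac12x^{\mathsf T}Ax-\langle b,x\rangle .$$

We reveal $b$ for free, so that every measurement is an affine function of $A$.

*Three facts about the prior.* The set $\{A\in\mathcal K\mid A\succeq sI\}$ is a copy of $\mathcal K$ scaled by $1-ns$. Hence

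$$\mathbb P(\lambda_{\min}(A)\le s)=1-(1-ns)^p\le16\eta. \tag{3}$$

Next, let $H$ be a standard Gaussian $n\times(n+1)$ matrix and let $V=HH^{\mathsf T}$. The density of $V$ on the semidefinite cone is proportional to $e^{-\operatorname{tr}V/2}$ [18, Chapter 3]. We may therefore take $A=V/\operatorname{tr}V$, which is independent of $\operatorname{tr}V$. The standard estimates $\mathbb E\|H\|\le\sqrt n+\sqrt{n+1}$ and $\operatorname{Var}\|H\|\le1$ give

$$\mathbb E\|A\|=\frac{\mathbb E\|V\|}{n(n+1)}\le\frac4n. \tag{4}$$

Finally, $\chi=\|b\|^2/(b^{\mathsf T}V^{-1}b)$ is chi-squared with two degrees of freedom [18, Chapter 3], and $b^{\mathsf T}A^{-1}b=n\operatorname{tr}V/\chi$. Each of the events $\operatorname{tr}V>16n^2$ and $\chi<1/4$ has probability at most $1/8$. Thus

$$\mathbb P(b^{\mathsf T}A^{-1}b\le Q)\ge3/4. \tag{5}$$

*The transcript.* Suppose that $k\le n^2/24-1$. Run the procedure six times, measure $f_F$ at each output, and let $\hat f$ be the smallest value. This takes at most $p/2$ measurements. For every $A$ and $b$, we have $\hat f\le\min f_F+Q/2$ except with probability $3^{-6}$.

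Condition on $b$, on the procedure's randomness, and on the answers. By induction on the measurements, $A$ is then uniform on an affine section $\mathcal K'$ of $\mathcal K$. Almost surely, this section has dimension $p'\ge p/2$. Let $\bar A$ be its centroid, and define the event

$$\mathcal E=\{\hat f\ge-Q/2\ \text{ and }\ \|\bar A\|\le16/n\},$$

which is determined by the transcript. We always have $\hat f\ge-b^{\mathsf T}A^{-1}b/2$, and $\mathbb E\|\bar A\|\le\mathbb E\|A\|$. So (4), (5) and Markov's inequality give $\mathbb P(\mathcal E)\ge1/2$.

*A lower bound.* Let $\theta=\eta/n^2$. Given the transcript, $A$ lies outside $\theta\bar A+(1-\theta)\mathcal K'$ with probability

$$1-(1-\theta)^{p'}\ge\theta p'/2\ge\eta/8 .$$

When it does, $(A-\theta\bar A)/(1-\theta)$ lies in the affine hull of $\mathcal K'$ but not in $\mathcal K'$, and so is not positive semidefinite. It follows that $\lambda_{\min}(A)\le\theta\|\bar A\|$, which is at most $s$ on $\mathcal E$. Therefore

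$$\mathbb P(\mathcal E,\ \lambda_{\min}(A)\le s)\ge\eta/16. \tag{6}$$

*An upper bound.* Fix $A$ with $\lambda_{\min}(A)\le s$, and let $u$ be a corresponding unit eigenvector. Evaluating $f_F$ at $\pm Ru$ gives $\min f_F\le Q/2-R|\langle b,u\rangle|$. If one of the six runs succeeds and

$$|\langle b,u\rangle|>\frac{3Q}{2R}=48\sqrt\eta,$$

then $\hat f<-Q/2$ and $\mathcal E$ fails.

The vector $b$ is independent of $A$, and $\mathbb P(|\langle b,u\rangle|\le t)\le t$ for the uniform distribution on the sphere of radius $\sqrt n$. By (3),

$$\mathbb P(\mathcal E,\ \lambda_{\min}(A)\le s)\le16\eta\,\big(48\sqrt\eta+3^{-6}\big)<0.05\,\eta .$$

This contradicts (6). □
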